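\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The value of personalized pricing\\ under strategic market segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with $N$ products and arbitrary production costs chooses what otherwise uninformed unit-demand consumers learn about their values. Personalized pricing is known to be worthless to her under cheap talk. We study the largest factor by which it can raise her profits when her disclosure is more credible. Under full commitment, this factor lies between $\log_4 N$ and $1+\log_4 N$. If, in addition, values are the product of a scalar taste and a quality, a common price list earns at least $0.4072\ldots$ of the efficient surplus for every prior, cost function and $N$, and this constant is best possible. If her disclosure rule binds only with probability $\chi<1$, the largest factor for $N\ge2$ is exactly $N-(N-1)(1-\chi)^{1/(N-1)}$. In the worst case, personalized pricing therefore matters most to a seller who is almost, but not fully, credible.
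\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who knows how well her products suit a consumer can use this knowledge in two ways. She can tailor her advice, and she can tailor her prices. Tailored advice is routine on online platforms, while tailored prices meet legal limits and consumer resistance. How much does the seller lose if she may personalize her advice but must show everyone the same prices?

Hu and Lei (2023) prove that she loses nothing when her advice is cheap talk. Such a seller must earn the same profit in every market segment, and a price list with equal margins delivers that profit. They also give a two-product example in which personalized pricing is strictly profitable once the seller can commit to a disclosure rule. This leaves the size of the gain open. The question is difficult because the seller with a common price list faces a multidimensional screening problem whose types she herself designs.

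We bound the gain in their general model, where consumers have no information of their own and values, costs and the prior are arbitrary. Our measure is the largest ratio, across markets with $N$ products, of the seller's profits with personalized pricing to her profits without it.

Under full commitment, this ratio is $\log_4N$ up to an additive error of at most one (Proposition~\ref{prp:commit}). With a thousand products, a common price list always earns more than a sixth of the efficient surplus. The reason is that information rents and substitutability go together. A consumer earns a large rent only if some other product suits him nearly as well as the recommended one, and then little surplus is lost by withdrawing the recommended product. We turn this observation into a way of splitting any product line in two at an average surplus loss of at most half the seller's optimal profits. The base $4$ cannot be improved, even with single-crossing preferences and a constant marginal cost.

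The number of products ceases to matter when values are linear in quality, as in Mussa and Rosen (1978). For every prior and every cost function, a committed seller with a common price list then earns at least the share
\begin{equation}\label{eq:rho}
\rho\equiv\max_{L>0}\frac{(1-e^{-L})^2}{L}=0.4072\ldots
\end{equation}
of the efficient surplus, and no larger share can be guaranteed for all $N$ (Proposition~\ref{prp:quality}). Without control of information, no positive share can be guaranteed in this class of markets.

Finally, suppose that the disclosure rule binds only with probability $\chi<1$. For $N\ge2$, the largest ratio is then exactly $N-(N-1)(1-\chi)^{1/(N-1)}$ (Proposition~\ref{prp:partial}). At $\chi=0$ this is the irrelevance result of Hu and Lei. As $\chi$ approaches one the ratio approaches $N$, although it is at most $1+\log_4N$ at $\chi=1$. A small doubt about the seller's honesty can prevent her from offering any low-margin product on a common list, and personalized pricing removes this obstacle.

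\section{Literature}\label{sec:lit}

This paper belongs to the literature on the joint design of prices and consumer information, which goes back to Lewis and Sappington (1994). We take the market environment and the equal-margin argument from Hu and Lei (2023), who build on Lipnowski and Ravid (2020). Full commitment is modeled as in Kamenica and Gentzkow (2011).

Cai, Li, and Wu (2025) is the closest work on approximation. Their committed seller has no production costs, and values are nonnegative. They show that a single price earns half of the efficient surplus, that two prices earn three-fifths, and that the tight guarantee with two products is two-thirds. In their setting, no sale ever destroys surplus. We show that once it can, no guarantee independent of $N$ survives, relative either to the efficient surplus or to the best menu of lotteries, and we identify the rate at which the guarantee declines. Their two-product constant remains valid with costs.

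Bergemann, Heumann, and Morris (2026) study a committed seller facing Mussa--Rosen consumers and show that optimal menus and signals are coarse. Proposition~\ref{prp:quality} measures how much surplus such a seller can be sure to capture. For fully informed consumers, Bergemann, Heumann, and Morris (2023) obtain the sharp profit share $\eta^{-\eta/(\eta-1)}$ when costs have constant elasticity $\eta>1$. That share is below $1/e$ and vanishes as $\eta$ grows. Their menu does not depend on the prior, whereas ours does.

Bergemann, Castro, and Weintraub (2022) compare uniform pricing with third-degree price discrimination for one product and exogenous segments. They obtain a factor of two for concave profit functions with a common support, and show that the ratio is unbounded in general. Our seller chooses the segments, and we need no shape restrictions on demand.

Our model of partial credibility is that of Lipnowski, Ravid, and Shishkin (2022); see also Min (2021). Lipnowski, Ravid, and Shishkin show that a small loss of credibility can sharply reduce a sender's payoff. We ask how credibility interacts with a constraint on prices. Among our tools, the shortest-path description of incentive-compatible prices (Rochet 1987; Vohra 2011), randomly shifted grids and equal-revenue examples are standard.

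\section{Model}\label{sec:model}

A seller (she) offers products $a_1,\dots,a_N$ to a continuum of consumers. Each consumer (he) buys at most one product, and $a_0$ stands for no purchase. A product may itself be a bundle or a quantity. The state $\omega$ lies in a Borel set $\Omega\subseteq\mathbb{R}^\ell$, has common prior $\mu_0$, and is observed only by the seller. Product $a_j$ has an integrable value $v(\omega,a_j)$ and a cost $c(a_j)\ge0$, both of which are zero for $a_0$. We call these primitives a \emph{market}.

\paragraph*{Payoffs}
A price list $p$ assigns a nonnegative price to each product, with $p(a_0)=0$. We identify $a_j$ with its index and write
\[
s(\omega,j)=v(\omega,a_j)-c(a_j),\qquad m_j=p(a_j)-c(a_j)
\]
for its \emph{surplus} and its \emph{margin}. Action $j$ gives the seller $m_j$ and the consumer $s(\omega,j)-m_j$. Both are risk-neutral. Let $s(\mu,j)$ be the expected surplus under belief $\mu$, and let $\pi^*(\mu)=\max_{0\le j\le N}s(\mu,j)$. Any finite table of surpluses arises from nonnegative values and large enough costs, so we describe examples by their surpluses.

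\paragraph*{Timing}
The seller announces a disclosure rule with finitely many messages, and a price list for each message. The state is then drawn. With probability $\chi\in[0,1]$, independently of the state, the message follows the announced rule. Otherwise the seller chooses the message freely. The consumer sees the message, but not how it was generated, and chooses an action. We call $\chi$ the seller's \emph{credibility}.

\paragraph*{Equilibrium segmentation}
A \emph{segmentation} is a finite family $\{w_k,\mu_k\}$ of sizes $w_k>0$ and beliefs $\mu_k$ with $\sum_kw_k\mu_k=\mu_0$. An \emph{outcome} adds a price list $p_k$ and a mixed action $\alpha_k$ for each segment. Let $u_k$ be the resulting profit per consumer, and call segment $k$ a \emph{top segment} if $u_k=\max_{k'}u_{k'}$. An \emph{equilibrium outcome} satisfies
\begin{gather}
\alpha_k\text{ is optimal for the consumer given $\mu_k$ and $p_k$, for every }k,\tag{IC-C}\label{eq:icc}\\
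\sum_{k\text{ top}}w_k\mu_k\ \ge\ (1-\chi)\mu_0\quad\text{as measures on }\Omega.\tag{IC-S}\label{eq:ics}
\end{gather}
Condition \eqref{eq:ics} is necessary because a seller who is free to choose sends the consumer to a top segment. It is also sufficient: let her draw from the conditional distribution of top segments given the state, and let the announced rule supply the remaining probability. At $\chi=0$, the condition says that all segments are equally profitable, as in Hu and Lei (2023). At $\chi=1$, it is vacuous.

\subsection{The gain from personalized pricing}

Let $P_\chi$ be the supremum of the profits $\sum_kw_ku_k$ over equilibrium outcomes. Let $U_\chi$ be the supremum over those with a \emph{uniform price list}, meaning that $p_k$ does not depend on $k$. A uniform list may price different products differently. Define $G(N,\chi)$ as the smallest number such that
\[
P_\chi\le G(N,\chi)\,U_\chi\quad\text{in every market with $N$ products.}
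\]

For a set $J$ of products, let
\[
F(J)=\E\Big[\max_{j\in J\cup\{0\}}s(\omega,j)\Big],
\]
and let $F=F(\{1,\dots,N\})$ be the \emph{efficient surplus}. A consumer can always buy nothing, so $u_k\le\pi^*(\mu_k)$ in every equilibrium outcome and profits never exceed $F$. A committed seller with personalized prices can disclose only the efficient action and charge its expected value. Hence $P_1=F$. In all constructions below, products that are not mentioned have prohibitive prices.

\subsection{The value of personalized pricing under commitment}

\begin{prp}\label{prp:commit}
For every $N\ge1$,
\[
\Big(1+\frac1N\Big)\log_4(N+1)\ \le\ G(N,1)\ \le\ 1+\log_4N.
\]
Moreover, $G(2,1)=3/2$ and $G(3,1)=7/4$.
\end{prp}

The upper bound rests on the following lemma.

\begin{lmm}\label{lmm:split}
Every set $J$ of products can be partitioned into sets $J_1$ and $J_2$, possibly empty, such that
\[
2F(J)\le F(J_1)+F(J_2)+U_1.
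\]
\end{lmm}

\begin{proof}
Let the seller disclose only which action in $J\cup\{0\}$ has the highest surplus, breaking ties by index. Let $J'$ be the set of products recommended with positive probability. For $j\in J'$, denote the corresponding segment by $(w_j,\mu_j)$. Form a directed graph on $J'\cup\{0\}$ with an edge from each $j\in J'$ to each $l\ne j$, of length
\[
d(j,l)=s(\mu_j,j)-s(\mu_j,l)\ge0.
\]
Set the margin $m_j$ equal to the length of a shortest path from $j$ to $0$. Then $m_j\le d(j,l)+m_l$, which says that segment $j$ weakly prefers $j$ to $l$. Consumers advised to buy nothing also comply, since their expected surpluses from products in $J$ are nonpositive and margins are nonnegative. Thus $U_1\ge\sum_{j\in J'}w_jm_j$.

For each $j\in J'$, choose a shortest path to $0$ with the fewest edges. Call that number of edges the \emph{depth} of $j$, give $0$ depth zero, and let $\sigma(j)$ be the next vertex on the path. The depth of $\sigma(j)$ is one less than that of $j$, and $m_j\ge d(j,\sigma(j))$. Let $J_1$ consist of the products in $J'$ of odd depth, and let $J_2=J\setminus J_1$.

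If $j\in J'$ lies in one of the two sets, then $\sigma(j)$ lies in the other or equals $0$. When only one set is available, each segment $j$ whose product is missing can therefore be assigned $\sigma(j)$. This gives
\[
F(J)-F(J_1)\le\sum_{j\in J'\cap J_2}w_jd(j,\sigma(j)),\qquad
F(J)-F(J_2)\le\sum_{j\in J_1}w_jd(j,\sigma(j)).
\]
The two right-hand sides add up to at most $\sum_{j\in J'}w_jm_j\le U_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:commit}]
We show by induction on $n=|J|\ge1$ that $F(J)\le(1+\log_4n)U_1$. If one of the sets in Lemma~\ref{lmm:split} is empty, the lemma gives $F(J)\le U_1$. This covers $n=1$. Otherwise both sets are smaller than $J$ and $|J_1||J_2|\le n^2/4$, so
\[
2F(J)\le\big(3+\log_4(|J_1||J_2|)\big)U_1\le(2+2\log_4n)U_1.
\]
For $n=2$ the resulting factor is $3/2$. For $n=3$ we have $|J_1||J_2|=2$, and the first inequality gives the factor $7/4$. The lower bounds are proved in Appendix~\ref{app:commit}.
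\end{proof}

The proof is constructive. The recursion produces at most $2N-1$ product lines. For one of them, recommending the efficient action within the line and charging shortest-path margins attains the guarantee. With finitely many states, at most $|\Omega|$ products are needed to attain $F$, so $N$ can be replaced by $\min\{N,|\Omega|\}$ in the upper bound.

\section{Application to quality-differentiated markets}\label{sec:quality}

\subsection{Quality setup}

A \emph{quality market} is a market with $\Omega\subseteq\mathbb{R}$ and $v(\omega,a_j)=\omega q_j$, where $q_j>0$ is the quality of product $j$. The prior is any distribution with a finite mean. The costs and the number of products are unrestricted.

\subsection{Seller's guaranteed share of the surplus}

\begin{prp}\label{prp:quality}
In every quality market, $U_1\ge\rho F$, where $\rho$ is defined in \eqref{eq:rho}. No larger constant is valid for all quality markets. Thus the supremum of $P_1/U_1$ over quality markets with $F>0$ is $1/\rho=2.455\ldots$.
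\end{prp}

The seller will pool intervals of states and offer one quality to each pool. She will collect at least the surplus that each pool obtains from the last step up in quality. The difficulty lies in choosing the intervals, because a geometric grid in qualities or in values is not adapted to an arbitrary prior and cost function. The next lemma builds a suitable scale from the market itself. Let
\[
\tau(z)=\max\{0,\,1-|z-1|\},\qquad z\ge0.
\]
If $\xi$ is uniform on $[0,1)$, then $\tau(z)$ is the probability that a given interval of length $z$ contains exactly one point of $\xi+\mathbb{Z}$.

\begin{lmm}\label{lmm:scale}
Let $S_{ji}>0$ for $1\le j\le i\le n$. Suppose that, for each $j<n$, the ratio $S_{ji}/S_{j+1,i}$ is nonincreasing in $i\ge j+1$. Then there are numbers $y_1\le\dots\le y_{n+1}$ such that
\begin{equation}\label{eq:scale}
\sum_{i\ge j}S_{ji}\,\tau(y_{i+1}-y_j)\ge\rho\sum_{i\ge j}S_{ji}\quad\text{for }j=1,\dots,n.
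\end{equation}
\end{lmm}

\begin{proof}
Let $L$ attain the maximum in \eqref{eq:rho}, and define
\[
I(z)=\int_0^ze^{-Lu}\big(\rho-\tau(u)\big)\,du.
\]
Since $\int_0^\infty e^{-Lu}\tau(u)\,du=(1-e^{-L})^2/L^2=\rho/L$, we have $I(0)=I(\infty)=0$. The function $I$ strictly increases on $[0,\rho]$, decreases on $[\rho,2-\rho]$, and strictly increases afterwards. Hence it changes sign exactly once, from positive to negative, and $I(z)<0$ for $z\ge2$.

Set $y_{n+1}=0$ and proceed backwards. Given $y_{j+1}\le\dots\le y_{n+1}$, define
\[
H_j(y)=\sum_{i\ge j}S_{ji}\,e^{Ly_{i+1}}I(y_{i+1}-y),\qquad y\le y_{j+1}.
\]
Its derivative is
\[
H_j'(y)=e^{Ly}\sum_{i\ge j}S_{ji}\big(\tau(y_{i+1}-y)-\rho\big).
\]
We will choose $y_j$ so that $H_j(y_j)\ge0$ and $H_j'(y_j)\ge0$. The second inequality is \eqref{eq:scale}, and the first sustains the induction.

We first claim that $H_j(y_{j+1})\ge0$. The term with $i=j$ vanishes because $I(0)=0$, which settles the case $j=n$. For $j<n$, write
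\[
H_j(y_{j+1})=\sum_{i>j}\lambda_ih_i,\qquad
\lambda_i=\frac{S_{ji}}{S_{j+1,i}},\qquad
h_i=S_{j+1,i}\,e^{Ly_{i+1}}I(y_{i+1}-y_{j+1}).
\]
As $i$ increases, the $h_i$ are first nonnegative and then nonpositive, while the $\lambda_i$ are positive and nonincreasing. So some $\lambda>0$ satisfies $(\lambda_i-\lambda)h_i\ge0$ for all $i$. It follows that
\[
H_j(y_{j+1})\ge\lambda\sum_{i>j}h_i=\lambda H_{j+1}(y_{j+1})\ge0.
\]

On the other hand, $H_j(y)<0$ for $y\le y_{j+1}-2$. Hence $H_j$ attains a nonnegative maximum on $(-\infty,y_{j+1}]$. Let $y_j$ be a maximizer. The left derivative at a maximizer is nonnegative, so both required inequalities hold.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:quality}]
Assume $F>0$, and keep only a minimal set $J$ of products with $F(J)=F$. By minimality, each remaining product is the unique efficient action with positive probability. In particular, their qualities are distinct. Relabel them so that $0=q_0<q_1<\dots<q_n$, and set
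\[
\kappa_j=\frac{c(a_j)-c(a_{j-1})}{q_j-q_{j-1}},\qquad\kappa_{n+1}=\infty.
\]
Product $i$ can be uniquely efficient only if $\kappa_i<\omega<\kappa_{i+1}$. Therefore $\kappa_1<\dots<\kappa_n$, and the event $\Omega_i=\{\kappa_i<\omega\le\kappa_{i+1}\}$ has positive probability. Let $\theta_i=\E[\omega\mid\Omega_i]$ and
\[
S_{ji}=\mu_0(\Omega_i)(q_j-q_{j-1})(\theta_i-\kappa_j)>0,\qquad j\le i.
\]
Product $i$ is efficient on $\Omega_i$, and no purchase is efficient when $\omega\le\kappa_1$. Thus $F=\sum_{j\le i}S_{ji}$. The ratio $(\theta_i-\kappa_j)/(\theta_i-\kappa_{j+1})$ decreases in $i\ge j+1$, so Lemma~\ref{lmm:scale} applies.

We next show that every $B\subseteq\{1,\dots,n\}$ satisfies
\begin{equation}\label{eq:pool}
U_1\ge\sum_{j\le i}S_{ji}\,\mathbf{1}\big\{|B\cap\{j,\dots,i\}|=1\big\}.
\end{equation}
This is trivial for empty $B$. Otherwise write $B=\{b_1<\dots<b_r\}$, with $b_0=0$ and $b_{r+1}=n+1$. For $t=1,\dots,r$, let segment $t$ pool the events $\Omega_i$ with $b_t\le i<b_{t+1}$, and let $x_t$ be its mean state. Pool the remaining states, whose mean is below $x_1$. Set prices by
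\[
p(a_{b_t})-p(a_{b_{t-1}})=x_t(q_{b_t}-q_{b_{t-1}}).
\]
Since $x_1<\dots<x_r$, it is optimal for segment $t$ to buy $b_t$ and for the remaining consumers to buy nothing. Margins increase along $B$, because
\[
m_{b_t}-m_{b_{t-1}}=\sum_{b_{t-1}<j\le b_t}(q_j-q_{j-1})(x_t-\kappa_j)\ge0.
\]
The profits from segment $t$ are therefore at least its size times this increment. That product is the sum of $S_{ji}$ over $b_{t-1}<j\le b_t\le i<b_{t+1}$. Summing over $t$ proves \eqref{eq:pool}.

Finally, take $y_1,\dots,y_{n+1}$ from Lemma~\ref{lmm:scale}, draw $\xi$ uniformly from $[0,1)$, and let $B$ contain $j$ whenever $(y_j,y_{j+1}]$ meets $\xi+\mathbb{Z}$. If $(y_j,y_{i+1}]$ contains exactly one point of $\xi+\mathbb{Z}$, then $|B\cap\{j,\dots,i\}|=1$. Taking expectations in \eqref{eq:pool} gives
\[
U_1\ge\sum_{j\le i}S_{ji}\,\tau(y_{i+1}-y_j)\ge\rho F.
\]
Appendix~\ref{app:quality} shows that $\rho$ cannot be improved.
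\end{proof}

The guarantee extends to a continuum of qualities whenever the efficient surplus is finite. By monotone convergence along a countable dense subset of the graph of the cost function, that surplus is the supremum of $F(J)$ over finite sets $J$ of qualities, and the seller is free to offer only $J$.

\section{Discussion}\label{sec:discuss}

\subsection{When the seller is partially credible}

The price lists above use different margins for different products. A seller who may depart from her disclosure rule is tempted to recommend the product with the highest margin, so these lists need not be credible. Equal margins avoid this problem, and for $\chi<1$ they turn out to give the best possible guarantee.

\begin{prp}\label{prp:partial}
Let $0\le\chi<1$. Then $G(1,\chi)=1$ and, for $N\ge2$,
\[
G(N,\chi)=N-(N-1)(1-\chi)^{1/(N-1)}.
\]
\end{prp}

\begin{proof}
Let $\delta=1-\chi$. We begin with the equal-margin argument of Hu and Lei (2023). Fix a segmentation and give every product the margin $m>0$. Call a segment \emph{active} if $\pi^*(\mu_k)\ge m$. Consumers in an active segment are willing to buy a product of highest expected surplus, and the others buy nothing. If the active segments together contain $\delta\mu_0$, then \eqref{eq:ics} holds and $U_\chi$ is at least $m$ times their total size.

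Now take any equilibrium outcome with personalized prices and positive profits. Label each segment having $u_k>0$ with a product that attains $\pi^*(\mu_k)$, and group these segments by label. There are $n\le N$ groups. Order them so that their average profits per consumer satisfy $x_1\ge\dots\ge x_n>0$. Let $Q_j$ be the total size of the first $j$ groups, with $Q_0=0$, and let $y_j=\max\{Q_j,\delta\}$.

Fix $j$. Merge each of the first $j$ groups into one segment, leave all other segments unchanged, and use the margin $x_j$. The merged group $i\le j$ is active, since the expected surplus of its label is at least $x_i$. Every unmerged top segment of the original outcome is also active, since it has $\pi^*(\mu_k)\ge\max_{k'}u_{k'}\ge x_j$. The active segments thus contain $\delta\mu_0$ and have total size at least $y_j$. Hence $U_\chi\ge x_jy_j$.

The original profits are at most $\sum_j(Q_j-Q_{j-1})x_j$, and so at most $U_\chi$ times
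\[
\sum_{j=1}^n\frac{Q_j-Q_{j-1}}{y_j}
=\frac{Q_n}{y_n}+\sum_{j<n}Q_j\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big)
\le1+\sum_{j<n}\Big(1-\frac{y_j}{y_{j+1}}\Big).
\]
For $N=1$ the last expression equals one. For $N\ge2$, extend the list of ratios $y_j/y_{j+1}$ to length $N-1$ by adding ones. Their product is $y_1/y_n\ge\delta$, so the inequality of arithmetic and geometric means bounds the expression by $N-(N-1)\delta^{1/(N-1)}$. Appendix~\ref{app:partial} gives the matching lower bound.
\end{proof}

For fixed $\chi<1$, the ratio is at most $1+\ln\frac1{1-\chi}$ however many products there are. For example, a seller whose rule binds half of the time gains less than $70\%$. For fixed $N\ge2$, Propositions~\ref{prp:commit} and~\ref{prp:partial} give
\[
G(N,0)=1,\qquad\lim_{\chi\uparrow1}G(N,\chi)=N,\qquad G(N,1)\le1+\log_4N<N.
\]
This discontinuity concerns the worst case: the markets that approach the bound vary with $\chi$.

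\subsection{When the seller can offer lotteries}

Suppose that a committed seller may post a common menu of lotteries over products, each with its own price. With zero costs and nonnegative values, price lists earn a constant share of the profits from the best such menu (Cai, Li, and Wu 2025). Production costs change this conclusion.

\begin{crl}\label{crl:lottery}
Under full commitment, the supremum, over markets with $N\ge2$ products and $F>0$, of the ratio of optimal profits from lottery menus to $U_1$ lies between $\log_4N$ and $1+\log_4N$.
\end{crl}

\begin{proof}
No menu earns more than $F$, so the upper bound follows from Proposition~\ref{prp:commit}. See Appendix~\ref{app:lottery} for the lower bound.
\end{proof}

\subsection{Concluding Remarks}

Our upper bounds limit what a seller can lose from a ban on personalized prices when she keeps control of product information. They rely on consumers having no private information of their own. The lower bounds use rare states with very high stakes, so the loss in a particular market may be much smaller. We have not determined the exact value of $G(N,1)$ for $N\ge4$. We also do not know whether a bound independent of $N$ holds under commitment when values are linear in a fixed number, greater than one, of product characteristics.

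\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bergemann, Dirk, Francisco Castro, and Gabriel Weintraub. 2022. ``Third-Degree Price Discrimination Versus Uniform Pricing.'' \emph{Games and Economic Behavior} 131. arXiv:1912.05164.
\item Bergemann, Dirk, Tibor Heumann, and Stephen Morris. 2023. ``The Optimality of Constant Mark-Up Pricing.'' arXiv:2301.13827.
\item Bergemann, Dirk, Tibor Heumann, and Stephen Morris. 2026. ``Screening with Persuasion.'' \emph{Journal of Political Economy}. arXiv:2212.03360.
\item Cai, Yang, Yingkai Li, and Jinzhao Wu. 2025. ``Multi-Dimensional Screening with Endogenous Information Disclosure.'' arXiv:2502.17809, revised version.
\item Hu, Xiaoxiao, and Haoran Lei. 2023. ``Irrelevance of Personalized Pricing under Strategic Market Segmentation.'' arXiv:2303.13295.
\item Kamenica, Emir, and Matthew Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review} 101 (6).
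\item Lewis, Tracy, and David Sappington. 1994. ``Supplying Information to Facilitate Price Discrimination.'' \emph{International Economic Review} 35 (2).
\item Lipnowski, Elliot, and Doron Ravid. 2020. ``Cheap Talk with Transparent Motives.'' \emph{Econometrica} 88 (4).
\item Lipnowski, Elliot, Doron Ravid, and Denis Shishkin. 2022. ``Persuasion via Weak Institutions.'' \emph{Journal of Political Economy} 130 (10).
\item Min, Daehong. 2021. ``Bayesian Persuasion under Partial Commitment.'' \emph{Economic Theory} 72.
\item Mussa, Michael, and Sherwin Rosen. 1978. ``Monopoly and Product Quality.'' \emph{Journal of Economic Theory} 18 (2).
\item Rochet, Jean-Charles. 1987. ``A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context.'' \emph{Journal of Mathematical Economics} 16 (2).
\item Vohra, Rakesh. 2011. \emph{Mechanism Design: A Linear Programming Approach}. Cambridge University Press.
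\end{list}

\appendix
\section{Appendix}

Throughout, limits and $O(\cdot)$ terms refer to $\eps\downarrow0$ with $N$ and $\chi$ fixed, unless stated otherwise.

\subsection{Ladder markets}

Fix a table $V$ with $0=V_{i0}\le V_{i1}\le\dots\le V_{ii}$ for $i=1,\dots,N$. Consider markets, indexed by $\eps$, with $N$ products and states $\omega_1,\dots,\omega_N$ whose probabilities $f_i$ are proportional to $\eps^i$. Write $s_{ij}=s(\omega_i,j)$. We call this family a \emph{ladder for $V$} if:
\begin{enumerate}
\item[(L1)] for $j\le i$, we have $f_is_{ij}\to V_{ij}$;
\item[(L2)] for $j>i$, we have $f_{j-1}s_{ij}\to-\infty$, and $s_{ij}\le s_{il}$ for all $0\le l<j$ when $\eps$ is small.
\end{enumerate}
Every table has a ladder, namely
\begin{equation}\label{eq:ladder}
s_{ij}=V_{ij}/f_i\quad(j\le i),\qquad s_{ij}=V_{ii}/f_i-\eps^{-N}(j-i)\quad(j>i).
\end{equation}
Indeed, $1/f_i=O(\eps^{1-N})$, which gives (L2). Define
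\[
R(V)=\max_{0=b_0<b_1<\dots<b_r\le N}\ \sum_{i=1}^N\ \max_{t\ge1:\,b_t\le i}\big(V_{ib_t}-V_{ib_{t-1}}\big),
\]
where a maximum over the empty set is zero.

\begin{lmm}\label{lmm:ladder}
In any ladder for $V$, we have $F\to\sum_iV_{ii}$ and $\limsup U_1\le R(V)$.
\end{lmm}

\begin{proof}
The first claim follows from (L1) and the fact that $s_{ij}\le0$ for $j>i$.

For the second, take a sequence of equilibrium outcomes with uniform price lists whose profits tend to $\limsup U_1$. Let $x_{ij}$ be the probability that product $j$ is bought in state $\omega_i$. Let $W_j=\sum_if_ix_{ij}$ be its sales and $r_j=m_jW_j$ its profits. Adding up \eqref{eq:icc} over the buyers of $j$ gives, for every action $l$,
\begin{equation}\label{eq:obey}
r_j\le\sum_if_ix_{ij}(s_{ij}-s_{il})+m_lW_j.
\end{equation}
The case $l=0$ shows that $r_j$ is bounded above. Pass to a subsequence along which $x_{ij}\to\bar x_{ij}$ and $r_j\to\bar r_j\in[-\infty,\infty)$. Let $J=\{j:\bar r_j>0\}$. It suffices to bound $\sum_{j\in J}\bar r_j$, and we may assume that $J$ is nonempty. Along a further subsequence, $W_j/W_l$ converges in $[0,\infty]$ for all $j,l\in J$.

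For $j\in J$, inequality \eqref{eq:obey} with $l=0$ implies $\sum_{i<j}f_ix_{ij}|s_{ij}|=O(1)$. By (L2), $f_ix_{ij}=o(f_{j-1})$ for $i<j$. States $i\ge j$ also have probability $o(f_{j-1})$. Hence
\begin{equation}\label{eq:sales}
W_j=o(f_{j-1})\quad\text{for all }j\in J\text{ with }j\ge2.
\end{equation}

Construct a decreasing sequence starting at $\max J$. After a term $b$, take the largest $l\in J$ such that $l<b$ and $W_b/W_l\to0$. If there is none, take $0$ and stop. List the terms as $0=b_0<b_1<\dots<b_r$.

Consider $j\in J$ with $b_{t-1}<j\le b_t$. By construction, $W_j=O(W_{b_t})$. This has two consequences. First, \eqref{eq:sales} gives $\bar x_{ij}=0$ for all $i<b_t$. Second, $m_{b_{t-1}}W_j\to0$: this term is zero if $t=1$, and equals $r_{b_{t-1}}W_j/W_{b_{t-1}}$ otherwise. Now apply \eqref{eq:obey} with $l=b_{t-1}$. The terms with $i<j$ are nonpositive by (L2), and the other terms converge by (L1). Since $V_{ij}\le V_{ib_t}$ for $i\ge b_t$,
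\[
\bar r_j\le\sum_{i\ge b_t}\bar x_{ij}\big(V_{ib_t}-V_{ib_{t-1}}\big).
\]
Summing over $j\in J$ and using $\sum_j\bar x_{ij}\le1$ gives $\sum_{j\in J}\bar r_j\le R(V)$.
\end{proof}

\subsection{Proof of the lower bounds in Proposition~\ref{prp:commit}}\label{app:commit}

By Lemma~\ref{lmm:ladder}, $G(N,1)\ge\sum_iV_{ii}/R(V)$ for every nonzero table $V$. Take
\begin{equation}\label{eq:log}
V_{ij}=\int_i^{i+1}\ln\frac{\theta}{\theta-j}\,d\theta.
\end{equation}
Then
\[
\sum_iV_{ii}=\int_1^{N+1}\ln\theta\,d\theta+N=(N+1)\ln(N+1).
\]
For any sequence $b_0<\dots<b_r$, the sum in the definition of $R(V)$ is at most $\int_1^{N+1}g(\theta)\,d\theta$, where
\[
g(\theta)=\max_{t\ge1:\,b_t<\theta}\ln\Big(1+\frac{b_t-b_{t-1}}{\theta-b_t}\Big).
\]
If $g(\theta)>z>0$, then $0<\theta-b_t<(b_t-b_{t-1})/(e^z-1)$ for some $t$. The steps $b_t-b_{t-1}$ add up to at most $N$. So the set of such $\theta\in[1,N+1]$ has measure at most $N\min\{1,1/(e^z-1)\}$. Integrating over $z$,
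\[
R(V)\le N\Big(\ln2+\int_{\ln2}^\infty\frac{dz}{e^z-1}\Big)=N\ln4.
\]
This proves $G(N,1)\ge(1+1/N)\log_4(N+1)$.

These markets have a familiar form. In \eqref{eq:ladder}, regard product $j$ as $j$ units of a good with constant marginal cost $\eps^{-N}$. The marginal value of unit $j$ in state $\omega_i$ is then zero for $i<j$ and $\eps^{-N}+(V_{ij}-V_{i,j-1})/f_i$ for $i\ge j$. For the table \eqref{eq:log} and small $\eps$, this is nondecreasing in $i$, so single crossing holds.

For $N=2$ and $N=3$, use instead $V_{ii}=2^{i-N}$ and $V_{ij}=2^{i-N-1}$ for $1\le j<i$. Consider a sequence with $b_1=b$. States $i<b$ contribute nothing, state $b$ contributes $2^{b-N}$, and each state $i>b$ contributes at most $2^{i-N-1}$. These amounts add up to one, so $R(V)\le1$. Since $\sum_iV_{ii}=2-2^{1-N}$, we obtain $G(2,1)\ge3/2$ and $G(3,1)\ge7/4$. \qed

\subsection{Proof of sharpness in Proposition~\ref{prp:quality}}\label{app:quality}

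Let $f_i$ be proportional to $\eps^i$, and consider the quality market with
\[
q_j=j,\qquad\omega_i=\frac1{i(i+1)f_i},\qquad c(a_j)=\sum_{l=2}^j\sqrt{\omega_{l-1}\omega_l}.
\]
For $j\le i$ we have $f_ic(a_j)\to0$, so (L1) holds with $V_{ij}=j/(i(i+1))$. For $i<j$, $0\le l<j$ and small $\eps$,
\[
s_{ij}-s_{il}\le N\omega_{j-1}-\sqrt{\omega_{j-1}\omega_j}.
\]
The right-hand side multiplied by $f_{j-1}$ tends to $-\infty$, so (L2) holds as well. Moreover, $\sum_iV_{ii}=\sum_i1/(i+1)\ge\ln(N+1)-1$.

To bound $R(V)$, fix a sequence $b_0<\dots<b_r$. Let $e_1<\dots<e_h$ be those $b_t$, $t\ge1$, at which the step $b_t-b_{t-1}$ exceeds all earlier steps. Put $e_0=0$, $e_{h+1}=N+1$ and $z_t=1-e_{t-1}/e_t$. If $e_t\le i<e_{t+1}$ with $t\ge1$, the largest step ending at or below $i$ is the one ending at $e_t$, and its length is at most $e_t-e_{t-1}$. The sum in the definition of $R(V)$ is therefore at most
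\[
\sum_{t=1}^h(e_t-e_{t-1})\Big(\frac1{e_t}-\frac1{e_{t+1}}\Big)=\sum_{t=1}^hz_tz_{t+1}\le\sum_{t=1}^{h+1}z_t^2.
\]
Here $z_1=1$, and \eqref{eq:rho} gives $z_t^2\le\rho\ln(e_t/e_{t-1})$ for $t\ge2$. Thus $R(V)\le1+\rho\ln(N+1)$. By Lemma~\ref{lmm:ladder}, for $N\ge2$,
\[
\limsup_{\eps\downarrow0}\frac{U_1}F\le\frac{1+\rho\ln(N+1)}{\ln(N+1)-1}.
\]
The right-hand side tends to $\rho$ as $N\to\infty$. \qed

\subsection{Proof of the lower bound in Proposition~\ref{prp:partial}}\label{app:partial}

Clearly $G(N,\chi)\ge1$, so assume $N\ge2$ and $0<\chi<1$. Let $\delta=1-\chi$ and define
\[
Q_j=\delta^{(N-j)/(N-1)},\qquad x_j=1/Q_j,\qquad M=x_1=1/\delta.
\]
For $j\ge2$, let $\beta_j=(Q_j-Q_{j-1})/\chi$. These numbers add up to one. Put $\eta=\eps^N$. There are \emph{ordinary states} $\omega_2,\dots,\omega_N$ with probabilities $f_j=(1-N\eta)\beta_j$, and \emph{rare states} $\omega'_1,\dots,\omega'_N$ with probability $\eta$ each. For $j\ge2$, set
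\[
s(\omega_j,j)=x_j,\qquad s(\omega'_j,j)=M,\qquad s(\omega_j,1)=-\eps^{-j},
\]
and set
\[
s(\omega'_1,1)=\frac1\eta\Big(M+\delta\sum_{j\ge2}f_j\eps^{-j}\Big).
\]
Every other state--product pair has surplus $-\eta^{-3}$. We call these pairs \emph{mismatches}.

\paragraph*{Personalized prices}
Pool $\omega'_1$ with a fraction $\delta$ of every ordinary state. The total surplus of product $1$ in this segment is $M$ and its size is at most one, so product $1$ can be sold there at margin $M$. Reveal the state in all other cases. For $j\ge2$, sell product $j$ at margin $M$ in $\omega'_j$ and at margin $x_j<M$ in $\omega_j$. The segments with margin $M$ contain $\delta\mu_0$, so \eqref{eq:ics} holds. Hence
\[
\liminf P_\chi\ge\delta M+\chi\sum_{j\ge2}\beta_jx_j=1+(N-1)\big(1-\delta^{1/(N-1)}\big).
\]

\paragraph*{A uniform price list}
It remains to prove $\limsup U_\chi\le1$. Take a sequence of equilibrium outcomes with uniform price lists and positive profits, and let $\bar u>0$ be the profit per consumer in a top segment. Label each segment having $u_k>0$ with a product of highest margin among those it buys with positive probability. A segment labeled $j$ satisfies
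\begin{equation}\label{eq:label}
s(\mu_k,j)\ge m_j\ge u_k>0.
\end{equation}
For each product, the positive part of the surplus has expectation $O(1/\eta)$. By \eqref{eq:label}, the mass of consumers whose state and label form a mismatch is therefore $O(\eta^2)$.

Fix $j\ge2$. By \eqref{eq:ics}, top segments contain mass at least $\delta\eta$ of state $\omega'_j$, and every label other than $j$ is a mismatch for that state. For small $\eps$, some top segment is thus labeled $j$. Since the surplus of product $j$ never exceeds $M$, \eqref{eq:label} gives
\[
\bar u\le m_j\le M\quad\text{for all }j\ge2.
\]
Pass to a subsequence with $\bar u\to u^*\le M$, and let $h\ge1$ be the largest index with $x_h\ge u^*$.

For $j\ge2$, let $z_j$ be the mass of state $\omega_j$ in segments labeled $1$. Consider $j>h$. Segments labeled $j$ have expected surplus at least $\bar u$ from product $j$. For small $\eps$, only the state $\omega'_j$ can have a surplus that high, and $\bar u-x_j$ is bounded away from zero. These segments therefore contain mass at most $M\eta/(\bar u-x_j)=O(\eta)$ of $\omega_j$. Labels other than $1$ and $j$ are mismatches for $\omega_j$. So the labeled mass of $\omega_j$ is $z_j+O(\eta)$, and \eqref{eq:ics} implies
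\[
z_j\ge\delta f_j-O(\eta)\quad\text{for }j>h.
\]
The total surplus of product $1$ in segments labeled $1$ is nonnegative, which gives
\[
\sum_{j\ge2}(z_j-\delta f_j)\eps^{-j}\le M.
\]
Each term with $j\le h$ is at least $-\eps^{-h}$, and each term with $j>h$ is at least $-O(1)$. It follows that $z_j\le\delta f_j+O(\eps^{j-h})$ for every $j>h$. The total size of labeled segments is then at most
\[
\sum_{2\le j\le h}\beta_j+\delta\sum_{j>h}\beta_j+o(1)=Q_h+o(1).
\]
Only labeled segments are profitable, and each yields at most $\bar u$ per consumer. Limiting profits are thus at most $u^*Q_h\le x_hQ_h=1$. \qed

\subsection{Proof of the lower bound in Corollary~\ref{crl:lottery}}\label{app:lottery}

Let $n=N-1$, and take the $n$-product ladder given by \eqref{eq:ladder} and \eqref{eq:log}. Add one product whose surplus in state $\omega_i$ is $-D_i$, where $D_i=\eps^{-(n+1)i}$. On a price list, the new product can be sold only at a loss, and \eqref{eq:obey} still holds for the original products. The proof of Lemma~\ref{lmm:ladder} therefore still gives $\limsup U_1\le n\ln4$.

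Now let the seller reveal the state and offer $n$ lotteries. Lottery $j$ delivers the new product with probability $\eps/D_j$ and product $j$ otherwise. Its margin is set equal to its surplus in state $\omega_j$, namely $(1-\eps/D_j)s_{jj}-\eps$, which is positive for small $\eps$. In states $i<j$, both of its components have negative surplus. In states $i>j$, its surplus is at most $O(\eps^{1-n})-\eps^{-n}<0$. So it is optimal to choose lottery $j$ in state $\omega_j$, and profits tend to $\sum_jV_{jj}=N\ln N$. The supremum of the ratio is therefore at least $N\ln N/(n\ln4)\ge\log_4N$. \qed

\end{document}
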